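# Borrowing Strength Across Quantiles for Root-n Inference with High Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several quantile levels are modeled jointly in the hope that they lend strength to each other. Under the usual conditions this does not improve the worst-case $\ell_2$ rate of sparse quantile regression. We show that it can improve the rate for a single coefficient by a power of $n$. For Lipschitz conditional densities we find the minimax rate, up to a constant, in terms of the sparsity $s$, the number $K$ of levels, the number $d$ of coefficients that change between adjacent levels, and the $\ell_1$ curvature of the coefficient path. Without structure across levels, root-$n$ estimation requires $s\log p\lesssim n^{2/5}$, however many levels are modeled. With enough levels and sparse interquantile differences, it is possible exactly when $s\log p\lesssim n^{1/2}$ and $d\log p\lesssim n^{2/5}$. If the covariates range over a box, no assumption on the differences is needed and the exact threshold is $s(\log p)^{5/4}\lesssim n^{1/2}$. The rate is attained by convex programs followed by one calibration pass through the data. The estimator is asymptotically normal without a minimum signal condition or a sparse inverse Hessian.

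*Key words and phrases:* Calibration, Dantzig selector, high dimensional inference, minimax rate, multiple quantile regression.

## 1 Introduction

Quantile regression (Koenker & Bassett (1978)) lets the effect of a covariate change with the quantile level. Effects at nearby levels should be similar, and several methods exploit this by linking the fits (Zou & Yuan (2008), Jiang, Wang & Bondell (2013)). Park, He & Zhou (2017) did so in high dimensions, using $K$ levels, sparse coefficients and sparse differences between adjacent levels. They obtained the $\ell_2$ rate $(s\log p/n)^{1/2}$, and recovered both sparsity patterns when the nonzero entries are large enough.

That rate is already available at a single level (Belloni & Chernozhukov (2011)). It cannot be improved, because the joint model contains the location model. One may therefore ask whether the joint model permits anything that is impossible at one level.

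We answer this question for inference on a coefficient. In mean regression, root-$n$ inference is possible up to $s\log p\asymp n^{1/2}$ (Cai & Guo (2017)). Quantile regression also involves an unknown conditional density, and the available conditions are stronger.

- Belloni, Chernozhukov & Kato (2019) require $s^3\log^3(pn)=o(n)$ and an approximately sparse auxiliary regression. Bradic & Kolar (2017) need a similar order of sparsity with i.i.d. errors.
- Giessing & Wang (2023) assume that a population dual vector is approximately sparse. Yan, Wang & Zhang (2023) debias a smoothed fit at one level.
- Sun & Xia (2025) allow a dense precision matrix. For twice differentiable densities their remainder is $s^{7/6}(\log p)^{5/3}n^{-5/6}$, which requires $s=o(n^{2/7})$.
- Jacobson, Ham & Sherwood (2026) test over a range of levels under a minimum signal condition.

Several of these papers use neighboring levels to estimate the density. To our knowledge, it has not been shown that this extra assumption changes what can be achieved.

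We determine the minimax rate over the joint model. Additional levels alone are of no help, and the sparsity threshold for root-$n$ estimation stays at $n^{2/5}$. They do help when the interquantile differences are sparse, as in Park, He & Zhou (2017), or when the covariates range over a box. The threshold then rises to $n^{1/2}$, up to logarithmic factors that we identify exactly. Above sparsity $n^{2/5}$, the number of levels needed is of order $(s\log p)^{1/2}$.

The method starts from the fact that the inverse density is nearly linear in the covariates when two close quantiles are linear (Hendricks & Koenker (1992)). We perturb an initial fit, one observation at a time, so that its weighted quantile scores become nearly orthogonal to every covariate. An error in the coefficients of the inverse density then costs only its $\ell_1$ norm times $(\log p/n)^{1/2}$, whatever the value of $s$.

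The sequential device comes from approachability and online quantile calibration (Blackwell (1956), Gupta et al. (2022), Bastani et al. (2022)). Adjusting an initial fit to remove the bias of a functional is the idea of targeted learning (van der Laan & Rubin (2006)). Kim et al. (2022) calibrate against a class of unknown weights for a similar purpose.

Section 2 describes the model, Section 3 gives the minimax rates, and Section 4 presents the estimator and its limiting distribution. Section 5 concludes. Further discussion and all proofs are in the Appendix.

## 2 Model and Conditions

Let $(x_i,y_i)$ $(i=1,\dots,n)$ be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, with $X_1=1$. Fix $0<\underline\tau<\overline\tau<1$. Let $\underline\tau=\tau_1<\dots<\tau_K=\overline\tau$ be equally spaced, where $K\ge2$, and denote the spacing by $h\asymp1/K$. The conditional quantiles satisfy

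$$Q(\tau_k\mid x)=x^T\beta(\tau_k)\qquad(k=1,\dots,K).$$

Linearity is not assumed at other levels. The scaled interquantile differences are

$$\gamma_k=\{\beta(\tau_{k+1})-\beta(\tau_k)\}/h\qquad(k=1,\dots,K-1).$$

The following conditions involve a fixed constant $M\ge1$.

**Condition 1.** We have $\|X\|_\infty\le M$. For every unit vector $v$, $E(X^Tv)^2\ge1/M$ and $E(X^Tv)^4\le M$.

**Condition 2.** For almost every $x$, the conditional density $f(\cdot\mid x)$ is at most $M$, and is at least $1/M$ on $[Q(\tau_1\mid x)-1/M,\ Q(\tau_K\mid x)+1/M]$. It is Lipschitz with a constant $L(x)\ge1$, where $EL(X)^4\le M$.

**Condition 3.** For all $k$ for which they are defined,

$$\|\beta(\tau_k)\|_0\le s,\qquad\|\gamma_k\|_0\le d,\qquad\|\gamma_k-\gamma_{k-1}\|_1\le MVh.$$

Here $s\ge3$, $3\le d\le2s$ and $1\le V\le\infty$. The supports may change with $k$. When $d=2s$ and $V=\infty$, the last two requirements are void. Let $\mathcal P(s,d,V,K)$ be the class of laws that satisfy the model and Conditions 1–3.

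We also consider a class with no assumption on the differences. Let $\mathcal B(s,K)$ consist of the laws in $\mathcal P(s,2s,\infty,K)$ for which $L\le M$ and the convex hull of the support of $(X_2,\dots,X_p)$ contains an axis-parallel cube of side $1/M$. The support requirement holds, for example, for covariates with a positive density on $[0,1]^{p-1}$. It also holds for binary covariates when every pattern is possible.

Write

$$\lambda=(\log p/n)^{1/2},\qquad\epsilon=(s\log p/n)^{1/2},\qquad W=\min(V,d^{1/2}).$$

The quantities $p,s,d,V,K$ may depend on $n$. We assume throughout that, for a fixed $\nu<1/2$,

$$p\to\infty,\qquad s\le p^\nu,\qquad s\log p\,(\log n)^{3/2}=o(n).\tag{2.1}$$

All stochastic orders are uniform over the class, the level and the unit loading vector under consideration.

## 3 Theoretical Properties

Define

$$R=n^{-1/2}+\epsilon^2+\epsilon\min(K^{-1},\epsilon^{2/3})+W^{1/3}d^{2/3}\lambda^{5/3}.\tag{3.1}$$

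**Theorem 1.** *Suppose that (2.1) holds and $M\ge M_0$, where $M_0$ depends only on $\underline\tau$ and $\overline\tau$.*

*(a) For every $k$ and every unit vector $\xi$, there is an estimator of $\xi^T\beta(\tau_k)$ whose error is $O_p(R)$ over $\mathcal P(s,d,V,K)$.*

*(b) There is a constant $c>0$ such that, for all large $n$ and every $k$,*

$$\inf_{\hat\theta}\ \sup_{\mathcal P(s,d,V,K)}\operatorname{pr}\{|\hat\theta-\beta_2(\tau_k)|\ge cR\}\ge1/4.$$

On a box, the model itself bounds the curvature of the coefficient path. This gives the next result.

**Theorem 2.** *Under the same assumptions, both parts of Theorem 1 hold over $\mathcal B(s,K)$ with $R$ replaced by*

$$n^{-1/2}+\epsilon^2+\epsilon\min(K^{-1},\epsilon^{2/3})+s^{2/3}\lambda^{5/3}.$$

*The lower bound holds even if the covariates are known to be independent random signs.*

Comparing each term with $n^{-1/2}$ gives the thresholds.

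**Corollary 1.** *A slope coefficient can be estimated uniformly at the rate $n^{-1/2}$*

*(i) over $\mathcal P(s,2s,\infty,K)$ if and only if $s\log p\lesssim n^{2/5}$, for every $K$;*

*(ii) over $\mathcal P(s,d,\infty,K)$ if and only if*

$$s\log p\lesssim n^{1/2},\qquad d\log p\lesssim n^{2/5},\qquad s\log p\lesssim\max(K^2,n^{2/5});$$

*(iii) over $\mathcal B(s,K)$ if and only if*

$$s(\log p)^{5/4}\lesssim n^{1/2},\qquad s\log p\lesssim\max(K^2,n^{2/5}).$$

For example, take $s=n^{1/2}$ on a box and ignore logarithms. The minimax rate is $n^{-5/12}$ with any fixed number of levels, and $n^{-1/2}$ with $n^{1/4}$ levels. All $s$ nonzero coefficients are allowed to vary with the level.

## 4 Method and Inference

### 4.1 The calibrated estimator

Fix $\tau=\tau_k$ and a unit vector $\xi$. Write $\beta=\beta(\tau)$ and $\theta=\xi^T\beta$. Changing the sign of $Y$ reverses the order of the levels, so we may assume $k\le(K+1)/2$. Put $\gamma=\gamma_k$ and

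$$b_0=\min\{(d\lambda/W)^{2/3},\ (\overline\tau-\underline\tau)/2\},\qquad b=h\lceil b_0/h\rceil.$$

Then $\tau+b$ is one of the modeled levels.

Fix $\pi\in(0,1/3]$. Split the sample into parts $I_1$ and $I_2$ of size $\lfloor\pi n\rfloor$ and the remainder $I_3=\{1,\dots,N\}$. Let $\mathbb E_j$ denote the average over $I_j$. The constants $A_1,\dots,A_4$ below are sufficiently large and are chosen in that order. If a program is infeasible, its solution is set to zero.

For $S\in\mathbb R^p$ and $\eta>0$, let $q_\eta(S)$ be the vector with components

$$\sinh(\eta S_j)\Big/\sum_{l=1}^p\cosh(\eta S_l)\qquad(j=1,\dots,p).$$

**Step 1 (initial estimates).** With $\rho_v$ the check loss, compute

$$\tilde\beta(v)\in\arg\min_{z\in\mathbb R^p}\ \mathbb E_1\rho_v(y-x^Tz)+A_1\lambda\|z\|_1\qquad(v=\tau,\ \tau+b).$$

Write $\tilde\beta=\tilde\beta(\tau)$.

**Step 2 (inverse density).** Let $H(x)$ be the point of $[b/M,bM]$ nearest to $x^T\{\tilde\beta(\tau+b)-\tilde\beta\}$, and put

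$$D_i=I\{0<y_i-x_i^T\tilde\beta\le H(x_i)\}/H(x_i).$$

Let $\tilde\gamma$ be the $z$ component of a solution of the Dantzig-type program (compare Candès & Tao (2007))

$$\min_{z,z'\in\mathbb R^p}\|z\|_1\quad\text{subject to}\quad\|\mathbb E_2\{x(1-Dx^Tz)\}-z'\|_\infty\le A_2\lambda b^{-1/2},\quad\|z'\|_2\le A_2\epsilon.\tag{4.1}$$

Put $\tilde g_i=x_i^T\tilde\gamma$.

**Step 3 (weights).** Choose $w_1,\dots,w_N$ to minimize $\mathbb E_3(w^2\tilde g^2)$ subject to

$$\|\mathbb E_3(wx)-\xi\|_\infty\le A_3\lambda,\qquad\mathbb E_3w^4\le A_3,\qquad\mathbb E_3(w\,x^T\xi)\ge1/2.\tag{4.2}$$

This step follows Javanmard & Montanari (2014) and Giessing & Wang (2023). The last constraint is a version of the one in Cai, Cai & Guo (2021).

**Step 4 (calibration).** Set $S_0=0$. For $i=1,\dots,N$, using the real cube root, compute

$$r_i=w_ix_i^Tq_\lambda(S_{i-1}),\qquad a_i=\epsilon\,(s^{1/2}r_i)^{1/3},$$

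$$Z_i=I\{y_i\le x_i^T\tilde\beta-a_i\}-\tau,\qquad S_i=S_{i-1}+w_ix_iZ_i.$$

The estimator and its variance estimate are

$$\hat\theta=\xi^T\tilde\beta-\mathbb E_3\{w(a+\tilde gZ)\},\qquad\hat\sigma^2=\tau(1-\tau)\,\mathbb E_3(w^2\tilde g^2).$$

Let $f_\tau(x)=f(x^T\beta\mid x)$, $\Omega=[E\{f_\tau(X)^2XX^T\}]^{-1}$, and

$$\Delta=\epsilon^2+\epsilon h+W^{1/3}d^{2/3}\lambda^{5/3}.$$

**Theorem 3.** *Suppose that Conditions 1–3 and (2.1) hold.*

*(a) We have $\hat\theta-\theta=O_p(n^{-1/2}+\Delta)$.*

*(b) If $\Delta=o(n^{-1/2})$, then $N^{1/2}(\hat\theta-\theta)/\hat\sigma$ converges in distribution to the standard normal law, uniformly over the class. Moreover,*

$$\hat\sigma^2\le\tau(1-\tau)\,\xi^T\Omega\xi+o_p(1).$$

*(c) If $\hat\beta$ collects the estimates for the $p$ coordinate vectors $\xi$, then $\|\hat\beta-\beta\|_\infty=O_p(\lambda+\Delta)$.*

The variance bound in (b) is that of the optimally weighted regression quantile in fixed dimension (Newey & Powell (1990)). The fraction $2\pi$ of the sample spent on Steps 1 and 2 may be arbitrarily small.

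Over $\mathcal B(s,K)$, the condition in (b) reads $s(\log p)^{5/4}=o(n^{1/2})$ and $s\log p=o(K^2)$. By Corollary 1, even the power of the logarithm in the first requirement is sharp.

### 4.2 Coarse grids

When $h>\epsilon^{2/3}$ we use the level $\tau$ alone. Put $b_1=\epsilon^{2/3}$, $\eta=\lambda b_1^{1/2}$ and $D_i'=I\{0<y_i-x_i^T\tilde\beta\le b_1\}/b_1$. Starting from $S_0'=0$, compute

$$w_i'=A_4\operatorname{sign}\{x_i^Tq_\eta(S_{i-1}')\},\qquad S_i'=S_{i-1}'+\xi-w_i'D_i'x_i\qquad(i=1,\dots,N).$$

With $Z_i'=I\{y_i\le x_i^T\tilde\beta\}-\tau$, the estimator is $\check\theta=\xi^T\tilde\beta-\mathbb E_3(w'Z')$. The proof of Theorem 1 shows that its error is $O_p(n^{-1/2}+\epsilon^{5/3})$.

## 5 Conclusion

Neighboring quantiles help in high dimensions by giving structure to the conditional density. The rate (3.1) shows how much structure and how many levels are needed. With sparse interquantile differences, or with covariates on a box, heterogeneous quantile regression admits root-$n$ inference at essentially the same sparsity as mean regression.

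The results are asymptotic, and the tuning uses $M,s,d$ and $V$. Data-driven tuning and finite sample performance are not studied here.

## 6 Appendix

### 6.1 Discussion of Main Theorems and Conditions

Each nonparametric term of (3.1) has its own source.

- Coefficients too small to detect add variance of order $\epsilon^2$ to the error, which shifts its quantiles by $\epsilon^2$.
- Between grid levels the density may depend nonlinearly on $x$. An undetectable change of size $\min(h,\epsilon^{2/3})$, multiplied by $\epsilon$, gives the next term.
- The last term comes from an undetectable bump in the path $\beta(\cdot)$ itself.

Only the second construction uses nonlinear quantiles. The other lower bounds therefore remain valid when every quantile is linear.

Park, He & Zhou (2017) use a fixed design and a uniform bound on the derivative of the density. Our design is random, and Condition 2 bounds only a moment of the Lipschitz constant. If $L\le M$ is added to the class in Theorem 1, the upper bound is unchanged. The proof of the lower bound then applies with $W$ replaced by $\max[1,\min\{W,(d/\log n)^{1/2}\}]$, and loses at most a factor $(\log n)^{1/6}$ in the last term. Theorem 2 already uses a uniform bound and has no such loss.

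We assume bounded covariates, whereas several of the papers discussed in Section 1 allow sub-Gaussian ones. On the other hand, we need only four moments of their linear combinations.

Theorem 2 uses the model at the corners of the box. The same corner argument turns non-crossing into an $\ell_1$ constraint on first differences (Bondell, Reich & Wang (2010), Szendrei, Bhattacharjee & Schaffer (2024)). We apply it to second differences. The corners are rarely observed, so this is a substantive assumption. Indeed, the least favorable designs for Corollary 1(i) remove from the cube only a set of probability at most $2n^{-3}$. The gain in Corollary 1(ii) makes no use of the support.

Over $\mathcal B(s,K)$, with $s\lambda\lesssim1$ and $s\lesssim K^2$, Theorem 3(c) gives the error $O_p(\lambda)$. Thresholding then recovers the support at a given level whenever the nonzero coefficients are of larger order than $\lambda$. The exact selection theorem of Park, He & Zhou (2017) asks for order $s^{1/2}\lambda$, although it covers all levels and their differences at once.

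### 6.2 Computation

Step 1 consists of two linear programs, (4.1) is a second-order cone program, and Step 3 is a convex program in $N$ variables. Step 4 and the recursion in Section 4.2 each take $O(np)$ operations. Only two quantile levels are fitted, however large $K$ is.

### 6.3 Lemmas and Proofs

Positive constants $c$ and $C$ may change between occurrences. They depend only on $M,\underline\tau,\overline\tau,\nu,\pi$ and the $A_j$, and $n$ is taken sufficiently large. We use the symmetrization and contraction inequalities in Ledoux & Talagrand (1991).

Put $\psi(u)=\min(u^2,|u|)$ and $\mu(x,u)=\operatorname{pr}(Y\le x^T\beta+u\mid X=x)-\tau$. By Condition 2, $\mu(x,u)$ has the sign of $u$, and

$$M^{-2}\min(|u|,1)\le|\mu(x,u)|\le M|u|,\qquad|\mu(x,u)-f_\tau(x)u|\le L(x)u^2/2.\tag{6.1}$$

Condition 1 and the Paley–Zygmund inequality give

$$E|X^Tv|\ge E\min\{(X^Tv)^2,1\}\ge c\qquad(\|v\|_2=1).\tag{6.2}$$

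**Lemma 1.** *Under Conditions 1–3, for almost every $x$ and every $l<K$,*

$$1/M\le x^T\gamma_l\le M,\qquad|x^T\gamma_l\,f\{x^T\beta(\tau_l)\mid x\}-1|\le M^2L(x)h.$$

*Also $\|\gamma_l-\gamma_{l-1}\|_1\le CWh$ for $2\le l<K$. Over $\mathcal B(s,K)$, this norm is at most $Ch$.*

Lemma 1 says that the inverse density is nearly linear, with coefficients that change slowly in $\ell_1$.

**Proof.** By the mean value theorem, $x^T\gamma_l=1/f(\zeta_l\mid x)$ for some $\zeta_l$ between $x^T\beta(\tau_l)$ and $x^T\beta(\tau_{l+1})$. This gives the first assertion. The two quantiles are therefore at most $Mh$ apart, which gives the second.

For $v=\gamma_l-\gamma_{l-1}$, the same representation yields $|x^Tv|\le2M^3L(x)h$. Hence $\|v\|_2\le Ch$ by Condition 1. Since $v$ has at most $2d$ nonzero entries, $\|v\|_1\le Cd^{1/2}h$. Together with Condition 3, this gives the bound $CWh$.

Over $\mathcal B(s,K)$, the inequality $|x^Tv|\le Ch$ holds on the support and thus on its convex hull. Apply it at the two opposite vertices of the cube determined by the signs of $v_2,\dots,v_p$. Subtracting gives $\sum_{j\ge2}|v_j|\le Ch$. Finally, $|v_1|\le Ch+M\sum_{j\ge2}|v_j|$. $\square$

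**Lemma 2.** *Let $\delta=\tilde\beta-\beta$. With probability at least $1-3/p$, $\|\delta\|_2\le C\epsilon$ and $\|\delta\|_1\le Cs\lambda$. The same holds for $\delta'=\tilde\beta(\tau+b)-\beta(\tau+b)$.*

This is the argument of Belloni & Chernozhukov (2011), which we give under the present conditions.

**Proof.** By Hoeffding's inequality, with probability at least $1-2/p$ the empirical loss has a subgradient at $\beta$ whose sup norm is at most $A_1\lambda/2$. Convexity and optimality then give $\|\delta_{T^c}\|_1\le3\|\delta_T\|_1$, where $T$ is the support of $\beta$. Thus $\|\delta\|_1\le4s^{1/2}\|\delta\|_2$.

Let $G(v)$ be the empirical loss at $\beta+v$ minus that at $\beta$. For $r\le1$, consider the set of $v$ with $\|v\|_2=r$ and $\|v\|_1\le4s^{1/2}r$. On this set, Knight's identity, (6.1) and (6.2) give

$$EG(v)=E\int_0^{X^Tv}\mu(X,u)\,du\ge cE\psi(X^Tv)\ge cr^2.$$

Symmetrization, contraction and the bounded differences inequality show that $\sup|G-EG|\le C\lambda s^{1/2}r$ on the set, with probability at least $1-1/p$. The penalty changes by at most $4A_1\epsilon r$.

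The penalized objective at $\beta+v$ therefore exceeds its value at $\beta$ by at least $cr^2-C\epsilon r$. This is positive when $r$ is a large multiple of $\epsilon$. Convexity now gives $\|\delta\|_2\le r$. $\square$

**Lemma 3.** *With probability tending to one,*

$$\|\tilde\gamma-\gamma\|_1\le C\{W^{1/3}(d\lambda)^{2/3}+s\lambda\}.$$

In particular, $\lambda\|\tilde\gamma-\gamma\|_1\le C\Delta$ on this event.

**Proof.** Condition on $I_1$, and assume the bounds of Lemma 2. The vector $\bar\gamma=\{\beta(\tau+b)-\beta\}/b$ is the average of $\gamma_k,\dots,\gamma_{k+b/h-1}$. Since $b-h\le b_0$, Lemma 1 gives

$$1/M\le x^T\bar\gamma\le M,\qquad B:=\|\bar\gamma-\gamma\|_1\le CWb_0.$$

Since $W\le d^{1/2}$, we also have $b\ge b_0\ge(d\lambda^2)^{1/3}$.

We first check that $\bar\gamma$ is feasible. We have

$$E(D\mid x)=\int_0^1f\{x^T\tilde\beta+uH(x)\mid x\}\,du,\qquad\frac1{x^T\bar\gamma}=\int_0^1f(x^T\beta+ub\,x^T\bar\gamma\mid x)\,du.$$

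Also $|H(x)-b\,x^T\bar\gamma|\le|x^T(\delta'-\delta)|$. Hence

$$|E(D\mid x)-1/x^T\bar\gamma|\le2L(x)(|x^T\delta|+|x^T\delta'|).\tag{6.3}$$

The right side has $L_2$ norm at most $C\epsilon$. For $G=\mathbb E_2\{x(1-Dx^T\bar\gamma)\}$, the Cauchy–Schwarz inequality therefore gives $\|EG\|_2\le C\epsilon$.

Each coordinate of a summand of $G$ is bounded by $C/b$ and has second moment at most $C/b$. Since $b\ge\lambda^2$, Bernstein's inequality gives $\|G-EG\|_\infty\le C\lambda b^{-1/2}$ with probability at least $1-2/p$. On this event $(\bar\gamma,EG)$ is feasible for (4.1).

Next we prove a restricted eigenvalue bound. Let $\chi(u)=\min(u^2,1)$. By (6.2) and (6.3), $E\{D\chi(X^Tv)\}\ge c$ for every unit vector $v$. Symmetrization, contraction and Bernstein's maximal inequality give

$$E\sup_{\|v\|_1\le4d^{1/2}}\big|(\mathbb E_2-E)\{D\chi(x^Tv)\}\big|\le Cd^{1/2}\lambda b^{-1/2}\le C(d\lambda^2)^{1/3}\to0.$$

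Thus, with probability tending to one,

$$\mathbb E_2\{D(x^Tv)^2\}\ge c\|v\|_2^2\quad\text{whenever}\quad\|v\|_1\le4d^{1/2}\|v\|_2.\tag{6.4}$$

Now let $v=\tilde\gamma-\bar\gamma$. Because $\|\tilde\gamma\|_1\le\|\bar\gamma\|_1$ and $\gamma$ is $d$-sparse, we have $\|v\|_1\le2d^{1/2}\|v\|_2+2B$. Subtracting the constraints for $\tilde\gamma$ and $\bar\gamma$ gives

$$\mathbb E_2\{D(x^Tv)^2\}\le2A_2(\lambda b^{-1/2}\|v\|_1+\epsilon\|v\|_2).$$

If $d^{1/2}\|v\|_2\le B$, then $\|v\|_1\le4B$. Otherwise (6.4) applies, and $\|v\|_2\le C(d^{1/2}\lambda b^{-1/2}+\epsilon)$. In both cases,

$$\|\tilde\gamma-\gamma\|_1\le C(Wb_0+d\lambda b_0^{-1/2}+d^{1/2}\epsilon).$$

The definition of $b_0$ and the bound $d\le2s$ finish the proof. $\square$

**Lemma 4.** *Let $w^*=f_\tau(x)^2x^T\Omega\xi$ and $w^\circ=w^*I\{|w^*|\le\lambda^{-1/3}\}$. These weights satisfy the first two constraints in (4.2) with probability at least $1-Cp^{-2}$, and the third with probability tending to one.*

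When $\xi$ is a coordinate vector, the third constraint follows from the first.

**Proof.** We have $E(w^*X)=\xi$ and $E(w^*)^4\le C$. Therefore

$$\|E(w^\circ X)-\xi\|_\infty\le C\lambda,\qquad|E(w^\circ X^T\xi)-1|\le C\lambda^{2/3}.$$

The variables $w^\circ X_j$ have bounded variance and are bounded by $M\lambda^{-1/3}$. The variable $(w^\circ)^4$ is bounded by $\lambda^{-4/3}$ and has variance at most $C\lambda^{-4/3}$. With probability at least $1-Cp^{-2}$, Bernstein's inequality bounds the deviations of their averages by $C\lambda$ and $C\lambda^{1/3}$, respectively. The third constraint follows from Chebyshev's inequality. $\square$

**Lemma 5.** *For any $v_1,\dots,v_N\in\mathbb R^p$ with partial sums $S_i$, and any $\eta>0$,*

$$\|S_N\|_\infty\le\frac{\log(2p)}\eta+\sum_iq_\eta(S_{i-1})^Tv_i+\frac\eta2\sum_i\|v_i\|_\infty^2.$$

This is the standard bound for exponential weights (Cesa-Bianchi & Lugosi (2006)).

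**Proof.** Let $\Phi(S)=\eta^{-1}\log\sum_j2\cosh(\eta S_j)$, so that $\Phi(S)\ge\|S\|_\infty$. Then $\Phi(S+v)-\Phi(S)=\eta^{-1}\log E\exp(\eta\zeta)$, where $\zeta=\pm v_j$ with probability proportional to $\exp(\pm\eta S_j)$. By Hoeffding's lemma, this is at most $q_\eta(S)^Tv+\eta\|v\|_\infty^2/2$. Summing over $i$ proves the lemma. $\square$

Let $\mathcal G$ be generated by the data in $I_1\cup I_2$ and the covariates in $I_3$, and let $\mathcal F_i$ be generated by $\mathcal G$ and $y_1,\dots,y_i$. The weights $w_i$ are $\mathcal G$-measurable, and $a_i$ is $\mathcal F_{i-1}$-measurable. Put

$$t_i=x_i^T\delta,\qquad u_i=t_i-a_i,\qquad\mu_i=\mu(x_i,u_i)=E(Z_i\mid\mathcal F_{i-1}).$$

**Lemma 6.** *In Step 4, with probability at least $1-p^{-2}$ given $\mathcal G$,*

$$\frac{\|S_N\|_\infty}{N\lambda}+\frac{\mathbb E_3\psi(u)^2}{\epsilon^4}\le C\Big(1+\frac{\mathbb E_3t^4}{\epsilon^4}\Big).$$

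Lemma 6 is the main step of the upper bound. All $p$ weighted scores are reduced to order $\lambda$, while the adjusted fit stays as accurate as the initial one.

**Proof.** We first show that

$$a_i^3\mu_i\le Ct_i^4-c\,\psi(u_i)^2.\tag{6.5}$$

If $|a_i|\le2|t_i|$, then $|u_i|\le3|t_i|$. By (6.1), both $|a_i^3\mu_i|$ and $\psi(u_i)^2$ are at most $Ct_i^4$, so (6.5) holds.

If $|a_i|>2|t_i|$, then $u_i$ and $a_i$ have opposite signs and $|a_i|\ge2|u_i|/3$. By (6.1),

$$a_i^3\mu_i\le-c|u_i|^3\min(|u_i|,1)\le-c\,\psi(u_i)^2.$$

This proves (6.5).

Apply Lemma 5 with $\eta=\lambda$ and $v_i=w_ix_iZ_i$. Since $\sum_iw_i^2\le CN$,

$$\|S_N\|_\infty\le CN\lambda+\sum_ir_i\mu_i+\sum_ir_i(Z_i-\mu_i).$$

As $\|q_\lambda\|_1\le1$, we have $|r_i|\le M|w_i|$. By Azuma's inequality, the last sum is at most $CN\lambda$ with conditional probability at least $1-p^{-2}$. The definition of $a_i$ gives $r_i=\lambda\epsilon^{-4}a_i^3$. Substituting (6.5) in the middle sum and dividing by $N\lambda$ proves the lemma. $\square$

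We now construct the laws for the lower bound. The notation in this construction is local, and its constants do not depend on $M$.

Choose $\alpha\in(0,1]$ with $(1+\alpha)\overline\tau^{1/\alpha}\le\alpha/2$. Let $F_0$ be the translate of the distribution function $\{1+\exp(-e)\}^{-\alpha}$ for which $F_0(0)=\tau$. Its density satisfies

$$f_0=\alpha F_0(1-F_0^{1/\alpha}),\qquad f_0'/f_0=\alpha-(1+\alpha)F_0^{1/\alpha}.$$

Thus $f_0\le1$, $|f_0'/f_0|\le1$, $f_0''$ is bounded, and $f_0'(0)/f_0(0)\ge\alpha/2$. Write $e_v=F_0^{-1}(v)$. Fix a smooth odd function $\phi$ that vanishes outside $(-1,1)$, with $\phi'(0)=1$ and $|\phi'|\le1$.

Let $X_2,\dots,X_p$ be independent random signs, and put $\sigma=(3+X_2)/2\in\{1,2\}$. For $1\le m\le s$, form $m$ disjoint blocks of size $J=\lfloor(p-2)/m\rfloor$ in $\{3,\dots,p\}$. Let $\omega\in\mathbb R^p$ have one entry $m^{-1/2}$ in each block and zeros elsewhere.

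Put $t=X^T\omega$, and let $\bar t$ be the point of $[-T,T]$ nearest to $t$, where $T\ge1$. With $U\sim F_0$ independent of $X$, let $P_\omega$ be the law of $(X,Y)$ when

$$Y=at+\sigma U+\kappa b\,\bar t\,\phi(U/b).\tag{6.6}$$

Denote the conditional density by $p_\sigma(y\mid t)$. Let $\bar P$ have the same design and the conditional density $\bar p_\sigma(y)=E_tp_\sigma(y\mid t)$. This law does not depend on $\omega$.

**Lemma 7.** *There are positive constants $c_0\le1/2$ and $c_1\le c_0/2$ with the following property. Suppose that $M\ge M_0$, $a=c_1\lambda m^{1/2}$, $b>0$, and*

$$0\le\kappa\le b\le1,\qquad\kappa^2b\le a^2,\qquad\kappa T+a/b\le c_0.\tag{6.7}$$

*(i) The law $P_\omega$ satisfies Condition 2 with $L=C(1+\kappa|\bar t|/b)$. Its conditional $v$th quantile is obtained by putting $U=e_v$ in (6.6).*

*(ii) The law $\bar P$ belongs to $\mathcal B(s,K)\cap\mathcal P(s,d,1,K)$, and under it $\beta_2(\tau)\ge c(a\kappa+a^2)$.*

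*(iii) The total variation distance between $\bar P^n$ and the average of $P_\omega^n$ over $\omega$ tends to zero.*

The conditional $\tau$th quantile under $P_\omega$ is $at$, which does not involve $X_2$. Lemma 7 says that the data nevertheless look as if $X_2$ had an effect of size $a\kappa+a^2$.

**Proof.** The right side of (6.6) has derivative in $[1/2,5/2]$ with respect to $U$. Let $e=e(y,t)$ be its inverse. Then

$$p_\sigma(y\mid t)=\frac{f_0(e)}{\sigma+\kappa\bar t\,\phi'(e/b)}.$$

This formula and its derivative in $y$ give (i).

Let $p_\sigma^*(y)=f_0(y/\sigma)/\sigma$ and $\Lambda=\log(p_\sigma/p_\sigma^*)$. Since $\log f_0$ is 1-Lipschitz and $\kappa|\bar t|\le1/2$,

$$|\Lambda|\le a|t|+3\kappa|\bar t|\,I\{|e|\le b\}.\tag{6.8}$$

In particular, $\bar p_\sigma\ge cp_\sigma^*$ by Jensen's inequality.

The density $\bar p_\sigma$ is bounded and has a bounded Lipschitz constant, because $\kappa\le b$. Its quantiles at levels in $[\underline\tau,\overline\tau]$ are bounded, because $|Y|\le|t|+2|U|+1$. Hence Condition 2 holds for $\bar P$ with bounded $L$, and its quantile functions have Lipschitz derivatives on $[\underline\tau,\overline\tau]$. They depend on $X$ only through the binary variable $X_2$, so they are linear in $(1,X_2)$. This proves the membership statement in (ii).

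To locate the $\tau$th quantile of $\bar p_\sigma$, let $|y|\le a$ and $z=(y-at)/\sigma$. The equation for $e$ is

$$e+\kappa\bar t\,b\phi(e/b)/\sigma=z.$$

We have $|b\phi(e/b)|\le|e|$ and $b\phi(e/b)=e+O(e^2/b)$. It follows that $|e|\le2|z|$ and

$$e=z-\kappa\bar tz/\sigma+O(\kappa^2t^2|z|+\kappa|t|z^2/b),\qquad e^2=z^2+O(\kappa|t|z^2).$$

Expand $F_0$ to second order and average over $t$, using $Et=E\bar t=0$ and $Et^2=1$. The distribution function $\bar F_\sigma(y)=E_tF_0(e)$ satisfies

$$\bar F_\sigma(y)-\tau=\frac{f_0(0)}\sigma\Big(y+\frac\Gamma\sigma\Big)+O(y^2+a\kappa^2+a^2\kappa/b+a^3),$$

where

$$\Gamma=a\kappa E(t\bar t)+\frac{f_0'(0)}{2f_0(0)}a^2.$$

Since $\min(t^2,1)\le t\bar t\le t^2$, we have $\Gamma\asymp a\kappa+a^2$ and $2\Gamma\le a$. For $|y|\le2\Gamma$, the remainder is at most $Cc_0\Gamma$. If $c_0$ is small, the $\tau$th quantile of $\bar p_\sigma$ is therefore within $\Gamma/8$ of $-\Gamma/\sigma$. The coefficient $\beta_2(\tau)$ is half the difference between the quantiles for $\sigma=2$ and $\sigma=1$, so it is at least $\Gamma/8$. This proves (ii).

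For (iii), let $\chi_1^2$ be the chi-squared divergence of $P_\omega$ from $\bar P$. We use $\bar p_\sigma\ge cp_\sigma^*$, the bound $\operatorname{var}_t(p_\sigma)\le E_t(p_\sigma-p_\sigma^*)^2$, and the inequality

$$(p_\sigma-p_\sigma^*)^2/p_\sigma^*\le p_\sigma\Lambda^2\exp(|\Lambda|).$$

By (6.8) and the sub-Gaussian tail of $t$,

$$\chi_1^2\le CE\big[\exp(a|t|)\,t^2\big(a^2+\kappa^2I\{|U|\le b\}\big)\big]\le C(a^2+\kappa^2b)\le Ca^2.$$

Let $\Psi_\omega=dP_\omega/d\bar P-1$. Under $\bar P$, the signs $X_3,\dots,X_p$ are independent of $(X_2,Y)$. Given $(X_2,Y)$, the variable $\Psi_\omega$ is a symmetric function of $m$ signs with mean zero. In its expansion in products of signs, all products of degree $r\ge1$ thus have the same coefficient $\vartheta_r=\vartheta_r(X_2,Y)$.

If the supports of $\omega$ and $\omega'$ share $H$ coordinates, then

$$0\le E_{\bar P}(\Psi_\omega\Psi_{\omega'})=\sum_{r\ge1}\binom Hr E_{\bar P}\vartheta_r^2\le\frac Hm\sum_{r\ge1}\binom mrE_{\bar P}\vartheta_r^2=\frac Hm\chi_1^2.$$

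This is a form of the maximal correlation bound for partial sums (Dembo, Kagan & Shepp (2001)).

For independent uniform $\omega$ and $\omega'$, the overlap $H$ is binomial with parameters $m$ and $1/J$. The second moment under $\bar P^n$ of the mixture likelihood ratio is therefore at most

$$E\exp(n\chi_1^2H/m)\le\exp\{(m/J)\exp(n\chi_1^2/m)\}\le\exp\big(Cp^{2\nu-1+Cc_1^2}\big).$$

This tends to one when $c_1$ is small, which proves (iii). $\square$

### 6.4 Proofs of Theorems

We prove Theorem 3 first, since it supplies the main upper bound.

**Proof of Theorem 3.** Put $g_i=x_i^T\gamma$. Since $a_i=t_i-u_i$, we have the exact identity

$$\begin{aligned}\hat\theta-\theta={}&-\mathbb E_3\{wg(Z-\mu)\}+\{\xi-\mathbb E_3(wx)\}^T\delta\\&-\mathbb E_3\{w(g\mu-u)\}-(\tilde\gamma-\gamma)^TS_N/N.\end{aligned}\tag{6.9}$$

The vector $\delta$ is independent of $I_3$. Lemma 2 and Markov's inequality give $\mathbb E_3t^4=O_p(\epsilon^4)$, and also $\mathbb E_3L^4=O_p(1)$. By Lemma 6 and the inequality $u^2\le\psi(u)+\psi(u)^2$,

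$$\|S_N\|_\infty/N=O_p(\lambda),\qquad\mathbb E_3\psi(u)^2=O_p(\epsilon^4),\qquad\mathbb E_3u^2=O_p(\epsilon^2).\tag{6.10}$$

The first term of (6.9) is a martingale average with variance at most $C/N$.

By Lemmas 2 and 4, with probability tending to one the second term is bounded by $A_3\lambda\|\delta\|_1\le C\epsilon^2$.

For the third term, we have

$$|g_i\mu_i-u_i|\le CL(x_i)\{\psi(u_i)+h|u_i|\}.$$

This follows from (6.1) and Lemma 1 when $|u_i|\le1$, and from $|g_i\mu_i|\le M$ otherwise. Also $\mathbb E_3(w^2L^2)\le(A_3\mathbb E_3L^4)^{1/2}$. By the Cauchy–Schwarz inequality and (6.10), the third term is $O_p(\epsilon^2+\epsilon h)$.

The fourth term is $O_p(\Delta)$ by Lemma 3 and (6.10). This proves (a).

For (b), the last three terms of (6.9) are $o_p(n^{-1/2})$. Let $Z_i^0=I\{y_i\le x_i^T\beta\}-\tau$. The martingale average $\mathbb E_3\{wg(Z-Z^0-\mu)\}$ has predictable variation at most

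$$CN^{-1}\mathbb E_3(w^2|u|)=O_p(\epsilon/n).$$

By Lenglart's inequality it is $o_p(n^{-1/2})$. Hence

$$\hat\theta-\theta=-\mathbb E_3(wgZ^0)+o_p(n^{-1/2}).$$

Given $\mathcal G$, the $Z_i^0$ are independent centered Bernoulli variables. The last constraint in (4.2) gives $\mathbb E_3w^2\cdot\mathbb E_3(x^T\xi)^2\ge1/4$. Thus $\mathbb E_3w^2\ge c$ with probability tending to one. Together with $\mathbb E_3w^4\le A_3$ and $1/M\le g_i\le M$, this verifies Lyapunov's condition uniformly.

Lemma 3 gives $\max_i|\tilde g_i/g_i-1|=O_p(\Delta/\lambda)=o_p(1)$. The studentized statistic therefore has the stated limit.

The assumption on $\Delta$ also implies $h\to0$. By the optimality of $w$, Lemma 4 and Chebyshev's inequality,

$$\mathbb E_3(w^2\tilde g^2)\le E\{(w^*)^2g^2\}+o_p(1).$$

Lemma 1 gives $|g-1/f_\tau|\le CLh$. The expectation on the right thus equals $\xi^T\Omega\xi+O(h)$. This proves (b).

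For (c), take a union bound over the $p$ coordinate vectors in Lemmas 4 and 6. Our bounds on the last three terms of (6.9) then involve only $\|\delta\|_1$, $\|\tilde\gamma-\gamma\|_1$, $\mathbb E_3t^4$ and $\mathbb E_3L^4$, none of which depends on $\xi$. By Azuma's inequality, the first term is bounded by $C\lambda$ with probability at least $1-2p^{-2}$ for each coordinate. A further union bound proves (c). $\square$

**Proof of Theorem 1.** *Part (a).* If $h\le\epsilon^{2/3}$, the result follows from Theorem 3(a). Otherwise we use $\check\theta$ from Section 4.2. Condition on $I_1$, assume the bounds of Lemma 2, and write $t=x^T\delta$. By Condition 2,

$$|E(D'\mid x)-f_\tau(x)|\le L(x)(b_1+|t|).\tag{6.11}$$

Together with (6.2), this gives $E(D'|X^Tq|)\ge c\|q\|_2$ for every fixed $q$.

Now take $q=q_\eta(S'_{i-1})$, which is independent of $(x_i,y_i)$. Given the first $i-1$ observations, the mean of $q^T(\xi-w_i'D_i'x_i)$ is at most $\|q\|_2-cA_4\|q\|_2\le0$. Also $E\|\xi-w_i'D_i'x_i\|_\infty^2\le C/b_1$. Taking expectations in Lemma 5 gives

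$$E\|S_N'\|_\infty/N\le C\lambda b_1^{-1/2}.$$

The error is

$$\check\theta-\theta=\delta^TS_N'/N-\mathbb E_3\{w'(Z'-D't)\}.$$

The first term is $O_p(\epsilon^2b_1^{-1/2})$. By (6.1) and (6.11),

$$|E(Z'-D't\mid x)|\le CL(x)(t^2+b_1|t|),$$

and the right side has mean at most $C(\epsilon^2+b_1\epsilon)$. After centering at these conditional means, the summands of the second term are martingale differences with second moments at most $C(1+\epsilon^2/b_1)\le C$. Since $b_1=\epsilon^{2/3}$, the total error is $O_p(n^{-1/2}+\epsilon^{5/3})=O_p(R)$.

*Part (b).* We use Le Cam's argument. Suppose that a law and a mixture of laws in the class give distributions of the sample within total variation distance $1/2$. If the target differs between them by at least $2r$, then every estimator has error at least $r$, with probability at least $1/4$, under one of these laws. It suffices to produce such a separation for each of the four terms of $R$.

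*First term.* With the design of random signs, compare $Y=U$ and $Y=U+cn^{-1/2}X_2$. The log likelihood ratio for one observation is bounded by $cn^{-1/2}$, so its chi-squared divergence is at most $Cc^2/n$. For small $c$, the two samples are within total variation distance $1/2$.

*Second term.* In Lemma 7 take $m=s-2$, $\kappa=0$ and $b=T=1$. Under $P_\omega$ the coefficient path is

$$\beta(v)=(3e_v/2,\ e_v/2,\ 0,\dots,0)^T+a\omega.\tag{6.12}$$

It satisfies Condition 3 with $V=1$, and $\beta_2(\tau)=0$. Lemma 7 gives the separation $ca^2\asymp\epsilon^2$.

*Third term.* Take $m=s-2$, $T=1$ and $\kappa=b=\min(h,a^{2/3})$. If $b<2a/c_0$, the third term of $R$ is $O(\epsilon^2)$ and is already covered. Otherwise (6.7) holds for large $n$.

Since $f_0\le1$, we have $|e_{\tau_l}|\ge h\ge b$ for $l\ne k$, while $e_{\tau_k}=0$. Thus $\phi(e_{\tau_l}/b)=0$ at every modeled level, and (6.12) still holds at those levels. The separation is at least $ca\kappa\asymp\epsilon\min(K^{-1},\epsilon^{2/3})$.

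*Fourth term.* If $d\lambda>W$, this term is at most $d\lambda^2\le2\epsilon^2$ and is already covered. Otherwise take

$$m=\min(s,d)-2\asymp d,\qquad b=(d\lambda/W)^{2/3}\le1,\qquad\kappa=ab^{-1/2}.$$

Then $\kappa^2b=a^2$. Since $W\le d^{1/2}$, we have $b\ge a^{2/3}$, and therefore

$$a/b\le a^{1/3},\qquad\kappa\le a^{2/3},\qquad\kappa/b\le c_1Wd^{-1/2}\le1.\tag{6.13}$$

If $W=1$, put $T=m^{1/2}$. Then $\bar t=t$ and $\kappa T\le c_1$. If $W>1$, put $T=(6\log n)^{1/2}$. Then $\kappa T\to0$ by (2.1) and (6.13). In both cases (6.7) holds for large $n$.

Replace $P_\omega$ by its conditional law given $|t|\le T$. The removed event has probability at most $2n^{-3}$. Hence Condition 1 and the moment bound on $L$ remain valid, and the distribution of the sample changes by at most $2n^{-2}$ in total variation. Under the conditioned law every quantile is linear, with

$$\beta(v)=(3e_v/2,\ e_v/2,\ 0,\dots,0)^T+\{a+\kappa b\,\phi(e_v/b)\}\omega.$$

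This path is supported on $\min(s,d)$ coordinates, and $\beta_2(\tau)=0$. By (6.13), on $[\underline\tau,\overline\tau]$,

$$\|\beta''(v)\|_1\le C(1+m^{1/2}\kappa/b)\le CW.$$

So Condition 3 holds. The separation is at least

$$ca\kappa=ca^2b^{-1/2}\asymp W^{1/3}d^{2/3}\lambda^{5/3}.$$

Taking the largest of the four separations proves (b). $\square$

**Proof of Theorem 2.** By Lemma 1, $\mathcal B(s,K)\subset\mathcal P(s,2s,C,K)$ for some constant $C$. Theorem 1(a) gives the upper bound.

For the lower bound, use the preceding constructions with $d=2s$ and $W=1$. No part of the design is removed, so the covariates are independent signs and their convex hull is $[-1,1]^{p-1}$. In each use of Lemma 7 we have $\kappa T/b\le1$, so $L$ is bounded. All the laws therefore belong to $\mathcal B(s,K)$. $\square$
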